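# Theory of Narrow Deep Convolutional Neural Networks: Dyadic Downsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Much of the approximation theory of deep convolutional neural networks rests on a theorem of Zhou, by which a one-channel downsampled network reproduces any fully-connected ReLU network with at most 8 times as many free parameters. For $\ell$ layers of width $n$, that construction has widths of order $n^2$ and needs on the order of $\ell n^4/s$ computation units, where $s$ is the filter length. We prove that downsampling by two removes this quadratic growth. For fixed even $s$, every such fully-connected network is reproduced exactly with widths at most $(2+o(1))n$, depth $(1+o(1))\ell n^2/s$, $(3/2+o(1))\ell n^3/s$ computation units and, with normalized filters, $(1+o(1))\ell n^2$ free parameters. We also prove that all four leading terms are optimal, whatever the biases and downsampling scales, and that the scales used by Zhou force quadratic widths.

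*Keywords:* deep learning, convolutional neural networks, downsampling, perfect shuffle, matrix factorization

## 1 Introduction and Dyadic Downsampling

Convolutional architectures are central to deep learning, and a basic question of their theory is how much is lost when full matrices are replaced by short filters. We study this question for **deep convolutional neural networks** (DCNNs) with one channel. We measure the loss in four ways: free parameters, depth, widths and computation units.

The nets to be reproduced are the fully-connected ones. With $\sigma(u)=\max\{u,0\}$ applied to each component, $H^{(0)}(x)=x\in\mathbb R^d$ and $n_0=d$, they are given by
$$H^{(k)}(x)=\sigma\big(F^{(k)}H^{(k-1)}(x)-\hat b^{(k)}\big),\qquad F^{(k)}\in\mathbb R^{n_k\times n_{k-1}},\quad k=1,\dots,\ell. \tag{1.1}$$

A **filter** of length $s$ is a real sequence $w$ supported in $\{0,\dots,s\}$. It acts on $\mathbb R^D$ through the $(D+s)\times D$ **convolutional matrix** $T^w=(w_{i-j})$. The **downsampling operator** of scale $m$ is $\mathcal D_mv=(v_{im})_{i=1}^{\lfloor D/m\rfloor}$ for $v\in\mathbb R^D$.

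**Definition 1.** *A downsampled DCNN of depth $J$, with filters $w^{(j)}$ of lengths $s^{(j)}\ge1$ and scales $m_j\ge1$, is given by $h^{(0)}(x)=x$, $d_0=d$ and*
$$h^{(j)}(x)=\mathcal D_{m_j}\,\sigma\big(T^{w^{(j)}}h^{(j-1)}(x)-b^{(j)}\big)\in\mathbb R^{d_j},\qquad d_j=\big\lfloor (d_{j-1}+s^{(j)})/m_j\big\rfloor .$$
*Layer $j$ is a downsampling layer if $m_j\ge2$. The DCNN is **dyadic** if every $m_j$ is $1$ or $2$. Its number of computation units is $\mathcal W=\sum_{j=1}^Jd_j$.*

Zhou [17] introduced these networks with one particular rule: each downsampling scale equals the width left by the preceding downsampling, or $d$ for the first one. His Theorem 2 realizes (1.1) on a bounded set with at most $8\sum_kn_kn_{k-1}$ free parameters, and his Remark 3 asks for a much smaller constant. Under this rule a vector must grow to length $n_kn_{k-1}$ before it is reduced to length $n_k$. We use instead the scale $2$, which is the standard one for wavelets [4].

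Our networks are assembled from groups of layers in which nearly all biases are fixed in advance.

**Definition 2.** *The layers $J'<j\le J''$ form a **normalized group** if*

1. *$\|w^{(j)}\|_1=1/2$ for $J'+1<j<J''$;*
2. *for $j<J''$, all entries of $b^{(j)}$ equal $-1$, except that some entries in downsampling layers, called **switches**, equal $+1$.*

*The number of free parameters of the group is*
$$\sum_{J'<j\le J''}s^{(j)}+2+\#\{\text{switches}\}+d_{J''}. \tag{1.2}$$

Thus we count $s^{(j)}$ degrees of freedom for a normalized filter and one more for each of the two end filters. We also count every switch, and every entry of the last bias vector that survives downsampling.

The paper has three contributions.

1. Every net (1.1) is realized exactly by a dyadic DCNN whose widths are linear in those of (1.1). For wide layers of comparable sizes, the ratio of the numbers of free parameters tends to $1$.
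2. Matching lower bounds determine the leading constants of all four resources. They also show that the rule of [17] cannot give subquadratic widths.
3. The proof gives a factorization of every real matrix into downsampled convolutions and coordinate projections, with almost no excess in dimension or in the number of coefficients.

## 2 Main Results

Logarithms are to base 2, and $J_0=0$. For a net (1.1) we write
$$\mu_k=\min\{n_{k-1},n_k\},\qquad \nu_k=\max\{n_{k-1},n_k\},$$
so that $F^{(k)}$ has $\mu_k\nu_k$ entries.

### 2.1 Representing fully-connected nets with linear widths

Our first result places no condition on the matrices $F^{(k)}$, which may be rectangular or singular.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Omega\subset\mathbb R^d$ be bounded, let $s\ge2$ be even, and let $0<\delta\le1$. Given a net (1.1), put*
$$R_k=(1+\delta)\mu_k+C\delta^{-4}\log^3(2\nu_k).$$
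*Then there is a dyadic DCNN with filter lengths at most $s$, made of $\ell$ normalized groups ending at layers $J_1<\dots<J_\ell=J$, such that*
$$h^{(J_k)}(x)=H^{(k)}(x),\qquad x\in\Omega,\quad k=1,\dots,\ell. \tag{2.1}$$
*The $k$-th group has $\mathcal N_k$ free parameters and satisfies*
$$\max_{J_{k-1}<j\le J_k}\big(d_{j-1}+s^{(j)}\big)\le(2+\delta)\nu_k+C,\qquad \mathcal N_k\le R_k\nu_k, \tag{2.2}$$
$$J_k-J_{k-1}\le R_k\Big(\frac{\nu_k}s+1\Big),\qquad \sum_{J_{k-1}<j\le J_k}d_j\le\frac32R_k\nu_k\Big(\frac{\nu_k}s+1\Big). \tag{2.3}$$
*The depth, filter lengths and scales depend only on $s$, $\delta$ and $n_0,\dots,n_\ell$.*

The width bound in (2.2) holds even before downsampling. Taking $\delta=(n^{-1}\log^3(2n))^{1/5}$ for large $n$ gives the following statement, in which $\mathcal N=\sum_k\mathcal N_k$.

**Corollary 1.** *Fix an even $s\ge2$. Every net (1.1) with $n_0,\dots,n_\ell\le n$ is realized on $\Omega$ by a dyadic DCNN with filter lengths at most $s$ and*
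$$\mathcal N\le(1+\theta)\ell n^2,\qquad J\le(1+\theta)\frac{\ell n^2}s,\qquad \max_jd_j\le(2+\theta)n,\qquad \mathcal W\le\Big(\frac32+\theta\Big)\frac{\ell n^3}s,$$
*where $\theta=O(n^{-1/5}\log^{3/5}n)$ as $n\to\infty$, uniformly in $\ell$.*

**Remark 1.** Even $s$ corresponds to the usual kernel sizes $3,5,7,\dots$. For odd $s\ge3$ one applies Theorem 1 with $s-1$. This leaves the bounds for parameters and widths unchanged, and costs a factor $s/(s-1)$ in the other two.

### 2.2 Lower bounds

Our second result allows arbitrary biases and scales, and requires only the last layers to agree.

**Theorem 2.** *Let $n\ge2$ and $\ell\ge1$, and let $\Omega\subset\mathbb R^n$ have an interior point. There is a net (1.1) with $n_0=\dots=n_\ell=n$ for which the following holds. If a downsampled DCNN with filter lengths at most $s$ satisfies $h^{(J)}=H^{(\ell)}$ on $\Omega$, then $d_j\ge n$ for all $j$ and*
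$$sJ\ge\sum_{j=1}^Js^{(j)}\ge\ell n(n-1). \tag{2.4}$$
*If each of its downsampling layers has scale at least $\kappa\ge2$, then also*
$$\max_jd_j\ge\kappa n-s,\qquad \mathcal W\ge\frac{(\kappa+1)n-s}{2s}\,\ell n(n-1). \tag{2.5}$$

The choice $\kappa=2$ is always allowed, so all four leading terms in Corollary 1 are optimal. Under the rule of [17] each scale is one of the widths $d_j$, so $\kappa=n$ is allowed. Any network obeying that rule therefore needs a width of at least $n^2-s$ and at least $(1-o(1))\ell n^4/(2s)$ computation units for this target.

### 2.3 Comparison and discussion

The proof in [17] stacks the rows of $F^{(k)}$ into one long filter and factors it as in [16]. Han, Liu, Lin and Zhou [6, Theorem 1] showed that a single scalar bias suffices in every layer but the last. Lin [8] and Yang and Fan [14] use representations of this kind to transfer approximation rates to DCNNs. The table gives the leading terms for one $n\times n$ layer and fixed even $s$.

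| | parameters | depth | largest width | computation units |
|---|---|---|---|---|
| Zhou [17] | $\frac{3s+2}{s-1}n^2\le8n^2$ | $\frac{n^2}{s-1}$ | $\ge n^2$ | $\ge\frac{n^4}{2s}$ |
| Han et al. [6] | $\frac{s+2}{s-1}n^2$ | $\frac{n^2}{s-1}$ | $\ge n^2$ | $\ge\frac{n^4}{2s}$ |
| Theorem 1 | $n^2$ | $\frac{n^2}{s}$ | $2n$ | $\frac{3n^3}{2s}$ |
| Lower bound | $n^2$ | $\frac{n^2}{s}$ | $2n$ | $\frac{3n^3}{2s}$ |

The parameter column depends on what is counted. If each layer is charged for all its filter entries and one bias, our constant is $1+2/s$. If it is charged $3s+2$ as in [17], our constant is $3+2/s$.

The constant $1$ by itself is elementary. The normalization in the proof of Lemma 1, applied to Zhou's long filter, gives at most $n_kn_{k-1}+n_k+1$ parameters at width $n_kn_{k-1}$. This is the better parameter count when $\mu_k$ is below $\log^3\nu_k$. The substance of Theorem 1 is that the constant $1$ survives when the width is reduced to its minimum.

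Petersen and Voigtlaender [11] and Oono and Suzuki [10] reproduce fully-connected nets by using many channels. Ye and Lim [15] proved that every complex $n\times n$ matrix is a product of $2n+5$ Toeplitz matrices, and Liu, Jiao and Lim [9] proved a fixed-width universality theorem for nets with Toeplitz weight matrices. Those factors are truncated convolutions with long filters, which are not layers in the sense of Definition 1.

Several of our tools are borrowed. Factoring filters, and using biases to keep $\sigma$ in its linear range, come from [16, 17, 6]. The arithmetic of perfect shuffles and their use for routing are classical [5, 12], as is Batcher's sorting network [1]. The identities (A.1) are in the spirit of Widom's formula for products of finite Toeplitz matrices [13]. Differentiating a product of structured matrices is the method of [15], and computing to first order in $\varepsilon$ before dividing by $\varepsilon$ is the device of approximate bilinear algorithms [2]. The proof of (2.4) follows the transcendence degree method [3, Chapter 5].

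We obtain no bound on the size of the last filter and bias in each group. Whether Theorem 1 holds with polynomially bounded weights is left open.

## 3 Analysis of Downsampled Convolutions

We identify a finitely supported sequence $w$ with $\sum_iw_iz^i$. Intervals $[a,b]$ of indices consist of integers. For $\Lambda\subset\mathbb Z$, let $\mathbb R^\Lambda$ be the space of sequences supported in $\Lambda$ and $P_\Lambda$ the coordinate projection onto it. The unit sequences are $e_i$. Constants implied by $O(\cdot)$ in size estimates are absolute.

### 3.1 From matrix factorizations to bias vectors

A **stage** of degree $\Delta\ge1$ on $\mathbb R^a$ is a matrix
$$M\mathcal D_2T^W:\mathbb R^a\to\mathbb R^{\lfloor(a+\Delta)/2\rfloor},$$
where $W\ne0$ is a filter of length $\Delta$ and $M$ is diagonal with entries $0$ and $1$. The zeros on the diagonal of $M$ are the switches of the stage. The first lemma, proved in the appendix, reduces Theorem 1 to linear algebra.

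**Lemma 1.** *Let $s\ge2$ be even. Let $F$ be a product of at least two stages, the last of which has no switches. For every vector $\hat b$ and every bounded set of inputs $u$, some normalized group of dyadic layers computes $\sigma(Fu-\hat b)$. A stage of degree $\Delta$ occupies $\lceil\Delta/s\rceil$ layers, with filter lengths $s,\dots,s,s'$ adding up to $\Delta$, and only the last of these layers downsamples. The group has as many switches as the stages have in total.*

### 3.2 Routing by perfect shuffles

Fix integers $\nu\ge L\ge1$ and put $g=\lceil\nu/L\rceil\le2\nu/L$. We need two odd moduli slightly larger than $\nu$. The order of $2$ will be large for the first and small for the second.

Choose $a\ge1$ with $g\le3^{a-1}<3g$, and let $N$ be the least odd multiple of $3^a$ exceeding $\nu+2g$. Then $N<\nu+20g$. Since $2$ is a primitive root modulo $3^a$,
$$\text{the }2g\text{ numbers }\pm2^{t-1},\ 1\le t\le g,\text{ are distinct and nonzero modulo }N. \tag{3.1}$$

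Next choose $\beta$ with $g\le2^\beta-1<2g$, and let $\lambda$ be the least odd integer with
$$N':=\lambda(2^\beta-1)\ge N+5g.$$
Then $N'<N+9g$ and $\lambda=O(L)$. The map $u\mapsto2^\beta u+1$ permutes the residues modulo $\lambda$, so the orbit of $0$ closes after some $j\le\lambda$ steps. This means that $\lambda$ divides $(2^{\beta j}-1)/(2^\beta-1)$. Hence $\tau=\beta j$ satisfies
$$2^\tau\equiv1\pmod{N'},\qquad \tau=O(L\log(2\nu)). \tag{3.2}$$

Our working dimension is
$$D=N'+5g\le\nu+34g\le(1+68/L)\nu. \tag{3.3}$$
We label the coordinates of $\mathbb R^D$ by $[1-5g,N']$. For $w$ supported in $[-5g,N']$, define
$$(\mathcal H(w)v)_p=\sum_qw_{2p-q}v_q .$$
In the original numbering this is $\mathcal D_2T^W$, where $W=z^{5g}w$ is a filter of length $D$. So for $w\ne0$ the matrix $M\mathcal H(w)$ is a stage of degree $D$ from $\mathbb R^D$ to itself. We say that a linear map of a subspace $\mathbb R^\Lambda$ into itself **takes $t$ stages** if it agrees on $\mathbb R^\Lambda$ with a product of $t$ such stages.

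For odd $K$ and $0\le q<K$, exactly one of $q$ and $q+K$ is even. Therefore
$$\mathcal H\big(z^\alpha(1+z^K)\big)e_{\alpha+q}=e_{\alpha+q'},\qquad\text{where }0\le q'<K,\quad 2q'\equiv q\pmod K. \tag{3.4}$$
With this filter, downsampling loses nothing: it permutes a window of $K$ coordinates by an inverse perfect shuffle. The next lemma, also proved in the appendix, combines this fact with (3.2). Write $\Lambda_0=[0,N-1]$.

**Lemma 2.** *The identity of $\mathbb R^{\Lambda_0}$ takes $\tau$ stages. There is $\Gamma=O(L^3\log^3(2\nu))$ such that each of the following maps of $\mathbb R^{\Lambda_0}$ takes a number of stages that is a multiple of $\tau$ and at most $\Gamma$:*

1. *any permutation of the coordinates;*
2. *$E(A,h,c)=I+c\sum_{i\in A}e_{i+h}e_i^T$, where $c\in\mathbb R$, both $A$ and $A+h$ lie in $\Lambda_0$, and either $h=0$ or $A\cap(A+h)=\emptyset$.*

We call these **routing maps**. With $h=0$ they include multiplication of any set of coordinates by a constant, and in particular all coordinate projections.

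### 3.3 Loading one row or column per stage

A stage has about $\nu$ coefficients. We now show that nearly all of them can carry matrix entries while the same stage shuffles the data. We identify $\mathbb R^\nu$ with $\mathbb R^{[1,\nu]}\subset\mathbb R^{\Lambda_0}$.

**Lemma 3.** *Let $1\le r\le g$, and let $i_1,\dots,i_r\in[1,\nu]$ be distinct. Let $\mathcal E$ be the affine space of $\nu\times\nu$ matrices that agree with $I$ outside the rows $i_1,\dots,i_r$, or the corresponding space for columns. There is a polynomial map $(\varepsilon,E)\mapsto E_\varepsilon$ from $\mathbb R\times\mathcal E$ to $\mathbb R^{\nu\times\nu}$, with $E_0=E$, having the following property. For $\varepsilon\ne0$, the matrix $E_\varepsilon$ agrees on $\mathbb R^\nu$ with a product of at most six routing maps and $r$ stages of the form $M\mathcal H(w)$, each with at most two switches.*

*Proof.* We work on $\mathbb R^{\Lambda_0}$ and read coordinate labels modulo $N$. By (3.4), $\Pi=\mathcal H(1+z^N)$ sends $e_q$ to $e_{q/2}$. If $a$ is a filter supported in $[0,N-1]$, then $\mathcal H(a)$ maps $\mathbb R^{\Lambda_0}$ into itself. We use two facts, in which the subscripts of $a$ are ordinary integers.

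(a) We have $(\mathcal H(a)v)_{(N-1)/2}=\sum_{q=0}^{N-1}a_{N-1-q}v_q$. As $a$ varies, this is an arbitrary linear functional of $v$.

(b) If $a_0=0$, the $p$-th entry of $\mathcal H(a)(e_1+e_{N-1})$ is $a_{2p-1}$ for $1\le p\le(N-1)/2$, and $a_{2p-N+1}$ for $(N+1)/2\le p\le N-1$. So all entries with $p\ne0$ can be prescribed.

Put $y_t=-2^{t-1}$ for $1\le t\le r$. Then
$$\Pi^{t-1}e_{y_t}=e_{N-1},\qquad \Pi^{t-1}e_{-y_t}=e_1,\qquad \Pi^te_{y_t}=e_{(N-1)/2}. \tag{3.5}$$
The labels $\pm y_t$ are distinct by (3.1). As $N>\nu+2g$, there is a set $X$ of $\nu$ nonzero labels avoiding all of them. Let $\iota:\mathbb R^\nu\to\mathbb R^X$ be a relabelling of coordinates.

Take filters $a^{(1)},\dots,a^{(r)}$ supported in $[0,N-1]$ and coordinate projections $Q_1,\dots,Q_r$ of $\mathbb R^{\Lambda_0}$. As the $t$-th stage we use
$$\big(\Pi^tQ_t\Pi^{-t}\big)\,\mathcal H\big(1+z^N+\varepsilon a^{(t)}\big),$$
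where the first factor is extended by the identity outside $\Lambda_0$. This stage has one switch for each coordinate erased by $Q_t$. The product of the $r$ stages is $\Pi^rG$, where
$$G=Q_r(I+\varepsilon K_r)\cdots Q_1(I+\varepsilon K_1),\qquad K_t=\Pi^{-t}\mathcal H(a^{(t)})\Pi^{t-1}.$$
In the rest of this proof, $O(\varepsilon^j)$ denotes $\varepsilon^j$ times an expression that is linear in the input and polynomial in $\varepsilon$ and the filters.

*Rows.* Let $Q_t$ erase the coordinate $y_{t+1}$ for $t<r$, and let $Q_r=I$. For $v=\iota x$ we have
$$Gv=v+\varepsilon\sum_{t=1}^rQ_r\cdots Q_tK_tv+O(\varepsilon^2).$$
Hence $P_XGv=v+O(\varepsilon)$ and, for $1\le u\le r$,
$$\varepsilon^{-1}(Gv)_{y_u}=\sum_{t\ge u}(K_tv)_{y_u}+O(\varepsilon). \tag{3.6}$$
By (3.5), the term with $t=u$ equals $(\mathcal H(a^{(u)})\Pi^{u-1}v)_{(N-1)/2}$, which by (a) is an arbitrary functional of $x$. We can therefore choose $a^{(r)},a^{(r-1)},\dots,a^{(1)}$ in this order, as linear functions of $E$, so that the sum in (3.6) equals $(Ex)_{i_u}$ for all $u$ and $x$.

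Now apply a permutation extending $\iota$, the $r$ stages, and the permutation $\Pi^{-r}$. Multiply the coordinates $y_1,\dots,y_r$ by $\varepsilon^{-1}$. Apply a permutation that moves each $y_u$ to $i_u$ and returns the coordinates of $x$ with index outside $\{i_1,\dots,i_r\}$ to their original places. Finally project onto $\mathbb R^\nu$. This uses five routing maps and yields $Ex+O(\varepsilon)$, which defines $E_\varepsilon x$.

*Columns.* Let $Q_t$ erase the two coordinates $\pm y_t$, and put $f_t=e_{y_t}+e_{-y_t}$. Let $x^\circ$ be $x$ with the entries $i_1,\dots,i_r$ replaced by zero. Four routing maps turn $x$ into
$$v=\iota x^\circ+\varepsilon^{-1}\sum_{u=1}^rx_{i_u}f_u .$$
Indeed, we exchange the coordinates $i_u$ and $\nu+u$, duplicate by $E([\nu+1,\nu+r],r,1)$, rescale, and permute.

The vector $Q_{t-1}\cdots Q_1f_u$ equals $f_u$ for $t\le u$ and vanishes for $t>u$. Thus $Gv$ has no term of order $\varepsilon^{-1}$, and
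$$P_XGv=\iota x^\circ+\sum_{u=1}^rx_{i_u}\sum_{t\le u}P_XK_tf_u+O(\varepsilon). \tag{3.7}$$
By (3.5), $K_uf_u=\Pi^{-u}\mathcal H(a^{(u)})(e_1+e_{N-1})$. Since $\Pi$ fixes $e_0$ and $0\notin X$, fact (b) shows that $P_XK_uf_u$ is an arbitrary vector of $\mathbb R^X$. Choose $a^{(1)},\dots,a^{(r)}$ in this order, as linear functions of $E$, so that the inner sum in (3.7) equals $\iota Ee_{i_u}$. Then $P_XGv=\iota Ex+O(\varepsilon)$. One permutation and one projection turn $\Pi^rGv$ into $E_\varepsilon x:=\iota^{-1}P_XGv$. □

## 4 Constructing the Networks and Proving the Theorems

### 4.1 Exact factorization of an arbitrary matrix

The errors of order $\varepsilon$ in Lemma 3 can be cancelled without further stages. For a singular target we do this within the set of matrices of the same rank.

**Lemma 4.** *Let $1\le\mu\le\nu$, and let the nonzero entries of $F\in\mathbb R^{\nu\times\nu}$ lie in its first $\mu$ rows, or in its first $\mu$ columns. Then $F$ takes $\mu+O(L\Gamma)$ stages, of which $\mu$ have at most two switches each. The number of stages can be chosen to depend only on $\mu$, $\nu$ and $L$.*

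*Proof.* Consider the case of rows, and let $\rho\le\mu$ be the rank of $F$. Blocks that are empty when $\rho=0$ or $\rho=\mu$ are to be omitted below. At the cost of two routing maps we may permute the first $\mu$ rows and the columns. By Gaussian elimination with complete pivoting, we may thus assume that the leading principal minors of orders $1,\dots,\rho$ are nonzero. Then
$$F=\begin{bmatrix}A_0\\B_0A_0\\0\end{bmatrix},\qquad A_0\in\mathbb R^{\rho\times\nu},\quad B_0\in\mathbb R^{(\mu-\rho)\times\rho}.$$
Cut each of $[1,\rho]$ and $[\rho+1,\mu]$ into intervals of at most $g$ indices, using at most $\mu/g+2\le L+2$ intervals in all.

For $A$ near $A_0$ and $0\le i\le\rho$, let $G_i(A)$ be the identity with its first $i$ rows replaced by those of $A$. This matrix is invertible. For each of our intervals $[i+1,i']\subset[1,\rho]$, the matrix $G_{i'}(A)G_i(A)^{-1}$ agrees with $I$ outside the rows $[i+1,i']$ and is smooth in $A$. The product of these factors is $G_\rho(A)$.

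Let $Y(B)$ be the identity with $B$ inserted in the rows $[\rho+1,\mu]$ and columns $[1,\rho]$. It is the product, over our intervals in $[\rho+1,\mu]$, of the matrices in which only the rows of $B$ belonging to that interval are inserted. Moreover,
$$P_{[1,\mu]}\,Y(B)\,P_{[1,\rho]}\,G_\rho(A)=\begin{bmatrix}A\\BA\\0\end{bmatrix}. \tag{4.1}$$

On the left of (4.1), replace each of the interval factors $E$ of $Y(B)$ and $G_\rho(A)$ by $E_\varepsilon$. Call the result $\Phi(\varepsilon,A,B)$. It is smooth near $(0,A_0,B_0)$. Because of the two projections, it always has rank at most $\rho$ and vanishes below row $\mu$.

Let $\Phi_{11}$ be the leading $\rho\times\rho$ block of $\Phi$, which is invertible near $(0,A_0,B_0)$. Let $\Phi_{21}$ be the block below it in the rows $[\rho+1,\mu]$. Define
$$\Psi(\varepsilon,A,B)=\big(\text{first }\rho\text{ rows of }\Phi,\ \ \Phi_{21}\Phi_{11}^{-1}\big).$$
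By (4.1), $\Psi(0,A,B)=(A,B)$. The implicit function theorem gives $\varepsilon\ne0$ and $(A,B)$ with $\Psi(\varepsilon,A,B)=(A_0,B_0)$. At this point the first $\rho$ rows of $\Phi$ form $A_0$. By the rank bound, the next $\mu-\rho$ rows form $B'A_0$ for some $B'$, and $B'=\Phi_{21}\Phi_{11}^{-1}=B_0$. Hence $\Phi=F$.

By Lemma 3, we have used $\mu$ stages with at most two switches each, and at most $6(L+2)+4$ routing maps. By Lemma 2, appending copies of the identity makes the total number of stages exactly $\mu+\tau\lfloor(6L+16)\Gamma/\tau\rfloor$.

In the case of columns, run the same argument for $F^T$ with $((E^T)_\varepsilon)^T$ in place of $E_\varepsilon$, using the column version of Lemma 3. Transposing the resulting factorization proves the claim. □

### 4.2 Realizing fully-connected nets

*Proof of Theorem 1.* Fix $k$ and write $n=n_{k-1}$, $m=n_k$, $\mu=\mu_k$ and $\nu=\nu_k$. We use Section 3 with
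$$L=\min\{\nu,\lceil5000/\delta\rceil\}.$$
It remains to pass from $\mathbb R^n$ to $\mathbb R^D$ and from $\mathbb R^D$ to $\mathbb R^m$. Neither passage needs switches.

*Entry.* Let $n'$ be the odd element of $\{n,n+1\}$. Take the stage of degree $2D-n$ on $\mathbb R^n$ with $W=z^{10g}(1+z^{n'})$. This filter is admissible because $N'>n$, and the output has length $D$. In the labels of Section 3.2, the stage sends coordinate $j\in[1,n]$ to $j/2$ if $j$ is even and to $(j+n')/2$ if $j$ is odd. This is a permutation $\Sigma_{\rm in}$ of $[1,n]$.

*Exit.* Suppose that a vector of length $m+\gamma$, in its original numbering, is supported in $[\alpha+1,\alpha+m]$. Apply the stage of degree $m$ with
$$W=\begin{cases}1+z^m,&m\text{ odd},\\ z+z^m,&m\text{ and }\alpha\text{ even},\\ 1+z^{m-1},&m\text{ even and }\alpha\text{ odd}.\end{cases}$$
For each $j\in[\alpha+1,\alpha+m]$, exactly one exponent $e$ of $W$ makes $j+e$ even. In all three cases these sums run once through the even integers of $[\alpha+1,\alpha+2m]$. So the stage permutes the $m$ entries and replaces $(\alpha,\gamma)$ by $(\lfloor\alpha/2\rfloor,\lfloor\gamma/2\rfloor)$. Starting from $(5g,D-m)$, we reach $(0,0)$ after $\lfloor\log D\rfloor+1$ stages. Their product maps $\mathbb R^{[1,m]}\subset\mathbb R^D$ onto $\mathbb R^m$ by a permutation $\Sigma_{\rm out}$.

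*The network.* Pad $\Sigma_{\rm out}^{-1}F^{(k)}\Sigma_{\rm in}^{-1}$ with zeros to size $\nu\times\nu$ and apply Lemma 4. Adding the entry and exit stages expresses $F^{(k)}$ as a product of stages whose number and degrees do not depend on its entries. The set $H^{(k-1)}(\Omega)$ is bounded, so Lemma 1 gives a normalized group that maps $H^{(k-1)}(x)$ to $H^{(k)}(x)$ for $x\in\Omega$. Concatenating the groups proves (2.1).

*The bounds.* All vectors have length at most $2D$, even before downsampling. Each of the $\mu$ distinguished stages of Lemma 4 contributes at most $D+2$ to (1.2) and occupies $\lceil D/s\rceil$ layers. The widths of these layers add up to
$$\sum_{i=0}^{\lceil D/s\rceil-1}(D+is)\le\frac32D\Big(\frac Ds+1\Big).$$
There are $O(L^4\log^3(2\nu))$ other stages. Each has degree at most $2D$, at most $D$ switches and at most $2D/s+1$ layers. Since $2\mu+m+2\le5D$, there is $R'=O(L^4\log^3(2\nu))$ such that
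$$\mathcal N_k\le(\mu+R')D,\qquad J_k-J_{k-1}\le(\mu+R')\Big(\frac Ds+1\Big),$$
$$\sum_{J_{k-1}<j\le J_k}d_j\le\frac32(\mu+R')D\Big(\frac Ds+1\Big).$$
By (3.3), $(D/\nu)^2\le1+5000/L$. Also $1/L\le\delta/5000+1/\nu$. Hence $2D\le(2+\delta)\nu+136$ and
$$(D/\nu)^2(\mu+R')\le(1+\delta)\mu+5000+5001R'\le R_k$$
for a suitable absolute constant $C$. This proves (2.2) and (2.3). □

### 4.3 Proving the lower bounds

*Proof of Theorem 2.* Choose $x_0$ and $\eta>0$ so that the cube $\{x_0+\eta t:0\le t_i\le\ell+1\}$ lies in $\Omega$. Let $\mathbf 1=(1,\dots,1)^T$, and take $\hat b^{(1)}=x_0+\eta\mathbf 1$ and $\hat b^{(k)}=\eta\mathbf 1$ for $k\ge2$.

If all $F^{(k)}$ equal $I$, the argument of the $i$-th neuron of layer $k$ at $x_0+\eta t$ is $\eta(\sigma(t_i-k+1)-1)$. Let $x^*$ be the point with all $t_i=\ell+\frac12$. Let $x_{k,i}$ be obtained from it by changing the single coordinate $t_i$ to $k-\frac12$. At $x^*$ all arguments are positive. At $x_{k,i}$ the $i$-th neurons of the layers $k,\dots,\ell$ have negative arguments, and all other neurons have positive ones. These signs persist under small changes of the matrices and of the points.

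Choose matrices $Z_1,\dots,Z_\ell$ close to $I$ whose $\ell n^2$ entries are algebraically independent over $\mathbb Q$. Put $Z_0=I$ and $F^{(k)}=Z_k^{-1}Z_{k-1}$, so that $F^{(k)}\cdots F^{(1)}=Z_k^{-1}$. Near $x^*$, the Jacobian of $H^{(\ell)}$ is the invertible matrix $Z_\ell^{-1}$. Near $x_{k,i}$ it is
$$QF^{(\ell)}\cdots QF^{(k+1)}\,QZ_k^{-1},\qquad Q=I-e_ie_i^T. \tag{4.2}$$
Since $F^{(j)}$ is close to $I$, the matrix $QF^{(j)}$ is injective on the range of $Q$. So the kernel of (4.2) is the line spanned by $Z_ke_i$.

Now let $h^{(J)}=H^{(\ell)}$ on $\Omega$, and put $S=\sum_js^{(j)}$. Shrinking layer by layer, we find inside any nonempty open set a nonempty open subset on which the argument of each neuron of the DCNN is affine and is either always positive or always nonpositive. There the Jacobian of $h^{(J)}$ has the form
$$\mathcal D_{m_J}M_JT^{w^{(J)}}\cdots\mathcal D_{m_1}M_1T^{w^{(1)}}, \tag{4.3}$$
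with diagonal matrices $M_j$ having entries $0$ and $1$. Applied near $x^*$, this shows that every $d_j\ge n$ and that no filter vanishes.

Divide each filter by one of its nonzero entries. The resulting entries generate a field $\mathbb K$ of transcendence degree at most $S$ over $\mathbb Q$. Every matrix (4.3) is a nonzero multiple of a matrix over $\mathbb K$, so its kernel has a basis with entries in $\mathbb K$. Applied near $x_{k,i}$, this shows that $\mathbb K$ contains all ratios
$$(Z_k)_{i',i}/(Z_k)_{i,i},\qquad i'\ne i,\quad 1\le k\le\ell.$$
These $\ell n(n-1)$ numbers are algebraically independent, which proves (2.4).

Since $d_J=n<d_{J-1}+s^{(J)}$, the last layer downsamples. Cut the network after each downsampling layer. Suppose that a piece starts at width $a$ and reaches length $b$ just before downsampling. Then $a\ge n$ and $b\ge\kappa n$, and $b-a$ is the sum of the filter lengths in the piece. The input of its last layer has width at least $b-s$, which gives the first bound in (2.5).

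For the second bound, telescope the differences $(d_{j-1}+s^{(j)})^2-d_{j-1}^2$ within each piece:
$$\sum_{j=1}^Js^{(j)}\big(2d_{j-1}+s^{(j)}\big)=\sum_{\text{pieces}}(b-a)(b+a)\ge(\kappa+1)nS .$$
As $d_0=d_J$, the left side is at most $2s\mathcal W+sS$. Hence $2s\mathcal W\ge((\kappa+1)n-s)S$. If the factor in front of $S$ is nonnegative, (2.4) gives the claim, and otherwise the claim is trivial. □

## Appendix

Here we supply the proofs of Lemmas 1 and 2.

*Proof of Lemma 1.* A real polynomial of degree at most $\Delta$ is a product of $\lfloor\Delta/2\rfloor$ real polynomials of degree at most two and, if $\Delta$ is odd, one of degree at most one. Since $s$ is even, these factors can be grouped into filters of lengths $s,\dots,s,s'$ adding up to $\Delta$. Convolution is associative, so $T^W$ is the product of the corresponding convolutional matrices. We do this in every stage.

Let $\|u\|_\infty\le B$ on the set of inputs, with $B>0$. Rescale the first filter to $\ell^1$-norm $1/B$ and the intermediate filters to $\ell^1$-norm $1/2$. Rescale the last filter so that the whole product is still $F$. In all layers but the final one, set the bias entries to $-1$, with one exception: if $M_{ii}=0$ in a stage, set entry $2i$ of the bias in the last layer of that stage to $+1$.

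By induction, in each layer before the final one, every entry $t$ of the convolution lies between $-1$ and $1$, and every output entry lies between $0$ and $2$. Indeed, for such $t$ we have $\sigma(t+1)=t+1$ and $\sigma(t-1)=0$. So each of these layers is affine on the inputs it receives. Its linear part is $T^w$, or $M\mathcal D_2T^w$ at the end of a stage.

Consequently the downsampled convolution in the final layer equals $Fu+c$ for a constant vector $c$. Choose the final bias $b$ with $\mathcal D_2b=c+\hat b$. Since $\mathcal D_2$ commutes with $\sigma$, the output is $\sigma(Fu-\hat b)$. □

*Proof of Lemma 2.* Let $\Lambda=[-g,N-1]$. The coordinates $[-g,-1]$ serve as a workspace. We build up the required maps in four steps.

*Step 1: short convolutions and projections.* Let $u\ne0$ be supported in $[-2g,2g]$, and let $\Lambda'\subset\Lambda$. Put $\omega=z^{-3g}(1+z^{N'})$. Both $\omega$ and $\omega u$ are supported in $[-5g,N']$. For $v\in\mathbb R^\Lambda$, the sequence $u*v$ is supported in
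$$[-3g,N+2g-1]\subset[-3g,N'-3g-1].$$
By (3.2) and (3.4), $\mathcal H(\omega)^\tau$ is the identity on the larger window. Hence
$$P_{\Lambda'}\mathcal H(\omega)^{\tau-1}\mathcal H(\omega u)v=P_{\Lambda'}\mathcal H(\omega)^\tau(u*v)=P_{\Lambda'}(u*v).$$
So the map $v\mapsto P_{\Lambda'}(u*v)$ of $\mathbb R^\Lambda$ takes $\tau$ stages. We call such a map a *move*. With $u=1$, the identity and all coordinate projections are moves.

*Step 2: triangular Toeplitz matrices.* Let $S$ be the truncated shift on $\mathbb R^\Lambda$, given by $Se_i=e_{i+1}$ for $i<N-1$ and $Se_{N-1}=0$. For a nonzero polynomial $u$ of degree at most $2g$, both $u(S)$ and $u(S^T)$ are moves, with filters $u(z)$ and $u(1/z)$. A nonzero real polynomial $\varphi$ of degree less than $N+g$ is a product of $O(L)$ such polynomials. Thus $\varphi(S)$ and $\varphi(S^T)$ are products of $O(L)$ moves.

Let $p,q\ge g$, $U=c(S^T)^p$ and $V=S^q$. Since $S^{N+g}=0$, the four matrices $(I-U)^{\pm1}$ and $(I-V)^{\pm1}$ are of the form just treated.

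*Step 3: the maps $E(A,h,c)$.* Put $P=P_{\Lambda_0}$ and $R=P_{[-g,-1]}$, so that $P+R=I$ on $\mathbb R^\Lambda$. Since $p,q\ge g$, we have $UR=0$ and $RV=0$. It follows that
$$(I-U)(P+RUP)=P-PUP,\qquad (P+PVR)(I-V)=P-PVP.$$
Equivalently,
$$P+RUP=(I-U)^{-1}P(I-U)P,\qquad P+PVR=P(I-V)P(I-V)^{-1}. \tag{A.1}$$
By Steps 1 and 2, both matrices are products of $O(L)$ moves. The first copies a block of data into the workspace, and the second adds the workspace to a block of data.

Suppose that $A\ne\emptyset$ lies in an interval of $g$ integers. Take $p=g+\min A$ and $q=p+h=g+\min(A+h)$. Then $p,q\ge g$ and $A-p\subset[-g,-1]$. Therefore
$$(P+PVR)(P+P_{A-p})(P+RUP)=P+PVP_{A-p}UP=P+c\sum_{i\in A}e_{i+h}e_i^T.$$
On $\mathbb R^{\Lambda_0}$ this is $E(A,h,c)$, obtained in $O(L)$ moves.

A general $A$ is a disjoint union of $O(L)$ such sets $A_1,A_2,\dots$. The hypothesis on $h$ gives $A_i\cap(A_j+h)=\emptyset$ for $i\ne j$. Hence $E(A,h,c)=\prod_iE(A_i,h,c)$, which needs $O(L^2)$ moves.

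*Step 4: permutations.* Let $A\cap(A+h)=\emptyset$. Apply in turn $E(A,h,1)$, $E(A+h,-h,-1)$, $E(A,h,1)$ and $E(A,0,-2)$. On each pair of coordinates $(i,i+h)$ with $i\in A$, they act as
$$(x,y)\mapsto(x,x+y)\mapsto(-y,x+y)\mapsto(-y,x)\mapsto(y,x).$$
So any set of disjoint pairs at a common distance can be exchanged in $O(L^2)$ moves.

Batcher's merge exchange method ([1]; see [7, Section 5.2.2, Algorithm M]) sorts any list of $N$ keys in $t(t+1)/2$ rounds, where $t=\lceil\log N\rceil$. Each round compares, and possibly exchanges, disjoint pairs of positions at a common distance. Recording the exchanges made on a given list shows that every permutation is a product of $O(\log^2N)$ simultaneous exchanges of the kind above.

Every map in the lemma is thus a product of $O(L^2\log^2(2\nu))$ moves. Each move takes $\tau$ stages, and (3.2) gives the stated bound for $\Gamma$. □
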